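\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\allowdisplaybreaks

\begin{document}

\title{Secrecy at No Cost to the Public Message in the Compound Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the compound multiple access channel with confidential messages, one transmitter is deterministic and its message is decoded by both receivers, including the eavesdropper. We ask how large a confidential rate can be added when this public message is sent at its maximal rate, and whether the choice of the public codebook matters. Suppose first that the public code has no redundancy, and that each receiver has an output symbol reachable from every input of the confidential transmitter. We then give a single-letter answer: the known inner bound is tight on this face of the capacity region. The condition on the outputs cannot be dropped. Redundancy can change the answer. We consider less noisy channels over $\F_q$ in which $m$ public symbols act as channel gains and reach the eavesdropper with probability $\beta$. The largest confidential rate that can be added is $\frac{m}{m+1}(1-\beta)\log q$, up to an absolute additive constant, although every finite-letter extension of the inner bound gives zero. Our scheme places the public codebook inside an algebraic-geometry code. If $\beta m>1$, almost every public codebook of nearly maximal rate permits no positive confidential rate, even with an encoder designed for that codebook.
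\end{abstract}

\section{INTRODUCTION}
The secrecy capacity of a channel with one transmitter is known from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Liang \emph{et al.} \cite{Liang} added a second transmitter whose message both receivers decode, and found the capacity region when the confidential transmitter knows that message. Zivari-Fard, Akhbari, Ahmadian-Attari and Aref \cite{ZAAA} removed this knowledge and obtained the Compound Multiple Access Channel with Confidential Messages (CMAC-CM). They proved inner and outer bounds, later extended to imperfect secrecy \cite{ZAAA2}. For less noisy channels, their two bounds differ only in whether the auxiliary variables of the two transmitters may be correlated.

The second transmitter of the CMAC-CM has no secret and no randomness, and both receivers learn its codeword. We call its message \emph{public}. The only thing it can choose is its codebook. The inner bound of \cite{ZAAA} draws this codebook at random, so that the public codeword acts on the confidential link as an i.i.d.\ state. One might expect this to lose nothing when the public rate is maximal, because capacity-achieving codes imitate i.i.d.\ inputs in several senses \cite{SV}. Polyanskiy and Wu \cite{PW} used this principle to find the missing corner point of the Gaussian interference channel.

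In this paper, we study the largest confidential rate that costs the public message nothing. We call it the \emph{free secrecy rate}. Theorem~1 confirms the expectation when the public rate is $\log|\cX_2|$ and each receiver has an output reachable from all inputs of transmitter~1. Theorems~2--4 show that it fails for a family of less noisy channels on which the public code must have redundancy. For this family we determine the free secrecy rate to within a constant. It grows without bound with the field size, while every finite-letter extension of the inner bound gives zero. When the public rate is large enough, we also show that the failure of random public codebooks cannot be repaired by any confidential encoder.

Gains from algebraic codes go back to K\"orner and Marton \cite{KM}; see \cite{PP} for non-additive channels. A two-letter gain for interference channels was found in \cite{NXY}. Our scheme is closest to the alignment schemes of Khisti \cite{Khisti} and of Khisti and Zhang \cite{KZ}, and the factor $m/(m+1)$ already occurs in \cite{Khisti}. Those schemes handle a fixed finite set of channel vectors. We must align noise for exponentially many gain sequences, which themselves form a capacity-achieving code. For this we use the product property of algebraic-geometry codes, familiar from secret sharing \cite{CR}. Our converses use the aligned image argument of Davoodi and Jafar \cite{DJ}, the coupling step of \cite{PW}, and reverse hypercontractivity \cite{MOS}, which was applied to other converses in \cite{LHV}.

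Section II gives the model. Section III contains the theorems and their proofs, Section IV gives two examples, and Section V concludes.

\section{SYSTEM MODEL}
The channel $p(y_1,y_2|x_1,x_2)$ is memoryless and has finite alphabets. Logarithms are to base 2. For a sequence $Z^n$, we write $Z_J$ for the coordinates in $J$ and $Z_{-i}$ for all coordinates but the $i$th. A \emph{$t$-random set} contains each coordinate independently with probability $t$.

\textbf{Definition 1} (\cite{ZAAA}): A code of length $n$ has independent uniform messages $W_j\in[1:M_j]$, $j=0,1,2$. A stochastic encoder maps $(W_0,W_1)$ to $X_1^n$, and a deterministic encoder maps $(W_0,W_2)$ to $X_2^n$. Receiver~1 estimates all three messages, and receiver~2 estimates $(W_0,W_2)$. The secrecy capacity region $\mathcal C$ consists of the triples $(R_0,R_1,R_2)$ for which some sequence of codes, with lengths $n\to\infty$, has $\frac1n\log M_j\to R_j$, vanishing error probability and $I(W_1;Y_2^n)=o(n)$.

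\textbf{Definition 2:} The public capacity and the free secrecy rate are
\begin{align*}
C_2&=\max\{R_2:(0,0,R_2)\in\mathcal C\},\\
F&=\max\{R_1:(0,R_1,C_2)\in\mathcal C\}.
\end{align*}

By \cite[Theorem 2]{ZAAA}, $\mathcal C$ contains the closure $\mathcal R$ of the set of nonnegative triples that satisfy
\begin{equation}\label{inner}
\begin{aligned}
R_1&\le I(V;Y_1|X_2,U)-\lambda,\\
R_2&\le\min\{I(X_2;Y_1|V,U),I(X_2;Y_2|U)\},\\
R_0+R_2&\le I(U,X_2;Y_2),\\
R_1+R_2&\le I(V,X_2;Y_1|U)-\lambda,\\
R_0+R_1&+R_2\le I(V,X_2;Y_1)-\lambda
\end{aligned}
\end{equation}
for some $p(u)p(v|u)p(x_1|v)p(x_2|u)$, where $\lambda=I(V;Y_2|X_2,U)$. Applying this to blocks of $k$ letters and dividing by $k$ gives the $k$-letter extension $\mathcal R^{(k)}\subseteq\mathcal C$.

We use the standard tools of \cite{EK} and the following two facts.

\emph{Coupling} \cite{Marton}. A random vector in $\mathcal S^l$ with entropy $l\log|\mathcal S|-\Delta$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{l\Delta}$.

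\emph{Reverse hypercontractivity.} Let $Z$ have independent finite-valued coordinates, and obtain $Z'$ by resampling a $\tau$-random set of them, $0<\tau<1$. With $a=1-\sqrt{1-\tau}$, any two sets $E_0,E_1$ satisfy
\begin{equation}\label{rh}
\Pr(Z\in E_1,Z'\in E_0)^a\ge\Pr(Z\in E_1)\Pr(Z\in E_0).
\end{equation}
This is \cite[Corollary 1.11]{MOS} combined with the reverse H\"older inequality.

\section{MAIN RESULTS}
\subsection{Public Codes without Redundancy}
We say that receiver $j$ has a \emph{common output} if there is a symbol $y_j^*$ such that, for every $x_1$, we have $p(y_j^*|x_1,x_2)>0$ for some $x_2$. This holds, for example, if the signal of transmitter~1 is blocked with any positive probability. It also holds if $Y_j$ is $X_2$ plus a random function of $X_1$, the sum being taken in a group $\cX_2$.

\textbf{Theorem 1:} Suppose that both receivers have a common output, and let $R_0,R_1\ge0$. Then $(R_0,R_1,\log|\cX_2|)\in\mathcal C$ if and only if
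\begin{align}
R_0&\le\min\{I(U;Y_1),I(U;Y_2)\},\label{t1a}\\
R_1&\le I(V;Y_1|U)-I(V;Y_2|U),\label{t1b}\\
0&=H(X_2|Y_2,U)=H(X_2|Y_1,V)\label{t1c}
\end{align}
for some $p(u,v)p(x_1|v)$, with $X_2$ uniform and independent of $(U,V,X_1)$. Moreover, $\mathcal C$ and $\mathcal R$ coincide on the plane $R_2=\log|\cX_2|$.

\textbf{Remark 1:} No ordering of the receivers is assumed. The difficulty is (\ref{t1c}). Receiver~2 recovers $X_{2,i}$ from all of $Y_2^n$, but the usual auxiliary variable replaces the past of $Y_2$ by the past of $Y_1$. We therefore extract from an arbitrary code a layer that is a function of $X_1^n$, is nearly decodable, and determines $X_2^n$ letter by letter from the output. Its symbols are, with high probability, independent sets of a conflict graph, as in \cite{OR}.

We need two lemmas. Let $X$ be a finite random variable, and let $Z$ be a vector whose finite-valued coordinates are independent given $X$. Obtain $Z^{(t)}$ by erasing an independent $t$-random set of coordinates. For sets $\cA,\cB$ of values of $X$, let
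\begin{multline*}
e_t(\cA,\cB)=\min_D\big[\Pr(X\in\cA,Z^{(t)}\notin D)\\
+\Pr(X\in\cB,Z^{(t)}\in D)\big].
\end{multline*}
The \emph{resampling chain} $X^{[0]},X^{[1]},\dots$ starts from the law of $X$. Each step generates $Z$ from the current state and draws the next state from the posterior given $Z$. The chain is stationary.

\textbf{Lemma 1:} For all $k\ge1$ and $\varepsilon,\zeta\in(0,1)$ there is $\delta>0$, depending on nothing else, such that $e_\varepsilon(\cA,\cB)\le\delta$ implies $\Pr(X^{[0]}\in\cA,X^{[k]}\in\cB)\le\zeta$.

\textbf{Proof:} Let $0\le s<t<1$, and suppose that a set $D$ shows $e_t(\cA,\cB)\le\gamma^2$, where $\gamma>0$. Erasing a further $\tau$-random set $J$, with $\tau=(t-s)/(1-s)$, turns $Z^{(s)}$ into $Z^{(t)}$. Let $\psi(z)$ be the probability that $z$ lies in $D$ after $J$ is erased. Put $E_1=\{\psi\ge1-\gamma\}$ and $E_0=\{\psi\le\gamma\}$. By Markov's inequality,
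\begin{equation}\label{markov}
\begin{aligned}
\Pr(X\in\cA,Z^{(s)}\notin E_1)&\le\gamma,\\
\Pr(X\in\cB,Z^{(s)}\notin E_0)&\le\gamma.
\end{aligned}
\end{equation}

Given $X=x$, obtain $Z'$ from $Z^{(s)}$ by resampling the coordinates in $J$. Each of $Z^{(s)}$ and $Z'$ is independent of $J$, and they give the same word when $J$ is erased. Splitting according to whether this word lies in $D$, we get
\[
\Pr(Z^{(s)}\in E_1,Z'\in E_0\,|\,x)\le2\gamma.
\]
By (\ref{rh}), one of $\Pr(E_0|x)$ and $\Pr(E_1|x)$ is at most $\theta=(2\gamma)^{a/2}$.

Let $\cA'=\{x:\Pr(E_0|x)\le\theta\}$. Using the complement of $E_0$ as a test, we find from (\ref{markov}) that
\[
e_s(\cA',\cB)\le\theta+\gamma.
\]
The observation used in one step of the chain has the same joint law with $X^{[1]}$ as with $X^{[0]}$. Also $\Pr(E_1|x)\le\theta$ for $x\notin\cA'$. Splitting according to whether $Z^{(s)}\in E_1$ gives
\[
\Pr(X^{[0]}\in\cA,X^{[1]}\notin\cA')\le\theta+\gamma.
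\]

Apply this $k$ times, lowering the erasure probability by $\varepsilon/k$ each time. We obtain sets $\cA_0=\cA,\cA_1,\dots,\cA_k$. The probability in the lemma is at most
\[
\sum_{l<k}\Pr(X^{[l]}\in\cA_l,X^{[l+1]}\notin\cA_{l+1})+e_0(\cA_k,\cB),
\]
because $\Pr(X\in\cA_k\cap\cB)\le e_0(\cA_k,\cB)$. Each term has a bound that depends only on $k,\varepsilon,\delta$ and vanishes as $\delta\to0$.\hfill\IEEEQED

\textbf{Lemma 2:} Let $Y^n$ be the output of a memoryless channel $p(y|x,s)$ with inputs $X^n\in\cX_1^n$ and $S^n\in\cX_2^n$, where $S^n$ is uniform and independent of $X^n$. Suppose that there is a common output $y^*$, and that $H(S^n|Y^n)=o(n)$ along a sequence of laws of $X^n$. Then for every $\xi>0$ and all large $n$ there are functions $K_1,\dots,K_n$ of $X^n$ such that
\[
H(K^n|Y^n)\le n\xi,\qquad\sum_iH(S_i|Y_i,K_i)\le n\xi.
\]

\textbf{Proof:} Let $d=|\cX_1|$. Fix small $\eta,\varepsilon>0$ and a large integer $k$, with $2\varepsilon\le\min_x\Pr(Y_i=y^*|X_i=x)$.

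We first reveal a few symbols of $S^n$, as in \cite{Montanari}. Let $O_i=(Y_i,S_i)$ for $i$ in an $\varepsilon$-random set $N$, and $O_i=(Y_i,?)$ otherwise. The chain rule gives
\[
H(S^n|Y^n)\ge H(S_N|Y^n,N)\ge\varepsilon\sum_iH(S_i|Y_i,O_{-i}).
\]
Hence the error probabilities $P_i$ of the best estimates of $S_i$ from $(Y_i,O_{-i})$ satisfy $\sum_iP_i=o(n)$.

For every value of $X_i$, the symbol $O_i$ equals $(y^*,?)$ with probability at least $\varepsilon$. We can therefore realize $O^n$ as the output $Z^n$ of a memoryless channel from $X^n$, with an independent $\varepsilon$-random set of coordinates overwritten by $(y^*,?)$. Then $O_{-i}$ is a function of $Z^{(\varepsilon)}_{-i}$, and
\begin{equation}\label{zy}
\Pr(Z_i\ne(Y_i,?))\le2\varepsilon.
\end{equation}

Fix $i$. We use the notation of Lemma~1 with $X=X^n$ and $Z=Z_{-i}$, and put $\cA_x=\{x^n:x_i=x\}$. Say that $x$ and $x'$, possibly equal, \emph{conflict} if $p(y|x,s)p(y|x',s')>0$ for some $y$ and some $s\ne s'$. For such a pair, let $D$ be the set of values of $Z^{(\varepsilon)}_{-i}$ for which the estimate of $S_i$ is $s$ when $Y_i=y$. Given $X_i$, the pair $(S_i,Y_i)$ is independent of $Z^{(\varepsilon)}_{-i}$. Therefore
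\begin{equation}\label{conf}
P_i\ge c\,e_\varepsilon(\cA_x,\cA_{x'}),
\end{equation}
where $c$ is the least positive transition probability divided by $|\cX_2|$.

The transition operator of the resampling chain is $Mf=\E[\E[f|Z_{-i}]|X^n]$. On $L^2(P_{X^n})$ it is self-adjoint, fixes constants, and has spectrum in $[0,1]$. Define
\[
f_x=M^k\mathbf 1_{\cA_x},\qquad K_i=\{x:f_x(X^n)>\theta_i\},
\]
with a threshold $\theta_i\in[\eta,2\eta]$ chosen below. These sets have three properties.

\emph{i) $K_i$ is nearly a function of $Z_{-i}$.} With $\hat f_x=\E[f_x|Z_{-i}]$,
\[
\E(f_x-\hat f_x)^2=\langle f_x,f_x-Mf_x\rangle\le\max_{0\le z\le1}z^{2k}(1-z)\le\tfrac1k.
\]
Let $\hat K_i=\{x:\hat f_x>\theta_i\}$. Averaging over $\theta_i\in[\eta,2\eta]$ shows that some threshold gives $\Pr(K_i\ne\hat K_i)\le d/(\eta\sqrt k)$.

\emph{ii) $K_i$ usually contains $X_i$.} For $E=\cA_x\cap\{f_x\le\theta_i\}$,
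\[
\Pr(E)^2\le\langle\mathbf 1_E,M^k\mathbf 1_E\rangle\le\langle\mathbf 1_E,f_x\rangle\le\theta_i\Pr(E).
\]
The first inequality holds because $M^k$ is positive semidefinite and fixes constants. Thus $\Pr(X_i\notin K_i)\le2\eta d$.

\emph{iii) $K_i$ usually contains no conflict.} We have
\begin{align*}
\eta^2\Pr(x,x'\in K_i)&\le\langle f_x,f_{x'}\rangle\\
&=\Pr(X^{[0]}\in\cA_x,X^{[2k]}\in\cA_{x'}).
\end{align*}
If $x$ and $x'$ conflict, (\ref{conf}) and Lemma~1 show that the average of the right side over $i$ tends to zero as $n\to\infty$.

When $K_i$ contains $X_i$ and no conflict, $S_i$ is the only $s$ with $p(Y_i|x,s)>0$ for some $x\in K_i$. By ii), iii) and Fano's inequality, the second claim holds for small $\eta$ and large $n$. Finally,
\[
H(K^n|Y^n)\le\sum_i\big[H(Z_i|Y_i)+H(K_i|\hat K_i)\big].
\]
By (\ref{zy}), i) and Fano's inequality, this is at most $n\xi$ if $\varepsilon$ is small and $k$ is large. The choices of $\eta,k,\varepsilon$ do not depend on $n$.\hfill\IEEEQED

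\textbf{Proof (Theorem 1):} \emph{Converse.} Take codes that achieve $(R_0,R_1,\log|\cX_2|)$. Then
\[
H(X_2^n|W_0)\ge I(W_2;Y_2^n|W_0)=n\log|\cX_2|-o(n).
\]
Given $W_0$, couple $X_2^n$ with a uniform $S^n$ at expected Hamming distance $o(n)$. Then $S^n$ is independent of $(W_0,W_1,X_1^n)$. Feed $S^n$ to the channel in place of $X_2^n$, keeping the outputs unchanged wherever the inputs are unchanged. By Fano's inequality, every joint entropy of messages, inputs and outputs changes by $o(n)$. From now on $Y_1^n,Y_2^n$ denote the new outputs. The quantities
\[
H(W_0,W_1,S^n|Y_1^n),\quad H(W_0,S^n|Y_2^n),\quad I(W_1;Y_2^n)
\]
are all $o(n)$.

Let $K^n$ and $L^n$ be given by Lemma~2 for receivers 2 and 1, respectively. Put $\bar W_0=(W_0,K^n)$, $\bar W_1=(W_1,L^n)$ and
\[
U_i=(\bar W_0,Y_1^{i-1},Y_{2,i+1}^n),\qquad V_i=(U_i,\bar W_1).
\]
Since $K^n$ and $L^n$ are functions of $X_1^n$, the symbol $S_i$ is independent of $(V_i,X_{1,i})$, and $U_i-V_i-X_{1,i}-(S_i,Y_{1,i},Y_{2,i})$ is a Markov chain. Omitting $o(n)$ terms, we have
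\[
nR_0\le I(\bar W_0;Y_j^n)\le\sum_iI(U_i;Y_{j,i}),\quad j=1,2,
\]
and
\begin{align*}
nR_1&\le H(\bar W_0|Y_2^n)+H(\bar W_1|\bar W_0,Y_2^n)\\
&\le H(\bar W_1|\bar W_0,Y_2^n)-H(\bar W_1|\bar W_0,Y_1^n)+2n\xi\\
&=\sum_i[I(V_i;Y_{1,i}|U_i)-I(V_i;Y_{2,i}|U_i)]+2n\xi.
\end{align*}
The last step uses the sum identity \cite[Lemma 7]{CK}. Lemma~2 also bounds each of $\sum_iH(S_i|Y_{2,i},U_i)$ and $\sum_iH(S_i|Y_{1,i},V_i)$ by $n\xi$.

Adjoin a uniform time index to $U$ and $V$. Then (\ref{t1a})--(\ref{t1c}) hold up to $2\xi+o(1)$. By the support lemma \cite[Appendix C]{EK}, we can bound the alphabets of $U$ and $V$ in terms of $|\cX_1|$ while preserving the law of $X_1$, the four entropies $H(Y_j|U)$, $H(Y_j|V)$, and the two entropies in (\ref{t1c}). Let $n\to\infty$ and then $\xi\to0$. Compactness gives a distribution that satisfies (\ref{t1a})--(\ref{t1c}) exactly.

\emph{Achievability.} Let $\ell=\log|\cX_2|$. Under (\ref{t1c}) we have $\lambda=I(V;Y_2|U)$, and both bounds on $R_2$ in (\ref{inner}) equal $\ell$. Moreover,
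\begin{align*}
I(V;Y_1|X_2,U)&\ge I(V;Y_1|U),\\
I(U,X_2;Y_2)&=I(U;Y_2)+\ell,\\
I(V,X_2;Y_1|U)&=I(V;Y_1|U)+\ell,\\
I(V,X_2;Y_1)&=I(U;Y_1)+I(V;Y_1|U)+\ell.
\end{align*}
So (\ref{t1a}) and (\ref{t1b}) imply (\ref{inner}) with $R_2=\ell$. This direction does not use the common outputs.\hfill\IEEEQED

\subsection{Public Codes with Redundancy: Outer Bound}
Fix a prime power $q$, an integer $m\ge1$ and $\beta\in(0,1)$. The \emph{reflector channel} has inputs $X_1=(A,B)\in\F_q\times\F_q^m$ and $X_2=S\in\F_q^m$, and outputs
\begin{equation}\label{refl}
Y_1=(S,\,A+S\cdot B),\quad Y_2=(\tilde S,\,G,\,A+G\cdot B).
\end{equation}
Here $\tilde S$ equals $S$ with probability $\beta$ and is erased otherwise, and $G$ is uniform on $\F_q^m$. The erasures, $G$ and the inputs are independent. Thus the public symbols set the gains of $m$ paths to receiver~1, as a reflecting surface would, while the gains to receiver~2 are random.

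Since $Y_1$ contains $X_2$, the channel is less noisy in the sense of \cite{ZAAA}. Without a common message, receiver~2 learns about $W_2$ only through $\tilde S^n$, so $C_2=\beta m\log q$. Put
\[
\Phi=\frac m{m+1}(1-\beta)\log q.
\]
For $s\in(\F_q^m)^n$, write $T(s)=(A_i+s_i\cdot B_i)_{i\le n}$. In the proofs, $S$ and $G$ denote whole sequences.

\textbf{Theorem 2:} (Outer bound) For the reflector channel, $F\le\Phi+1$.

\textbf{Proof:} Take codes that achieve $(0,R_1,C_2)$. Fixing a suitable value of $W_0$, we may assume that $S$ is independent of $(W_1,X_1^n)$. Define the deterministic functions
\[
b(s)=H(T(s)),\qquad h_J(s)=H(T(s)_J|W_1),
\]
and let $h=h_{\{1,\dots,n\}}$. Reliability and secrecy give
\begin{align}
nR_1&\le\E b(S)-\E h(S)+o(n),\label{rel}\\
\E h(G)&=\E b(G)-o(n).\label{sec}
\end{align}

\emph{Step 1: For every $s$,}
\begin{equation}\label{ais}
b(s)\le\E b(G)+n.
\end{equation}
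This is a finite-field form of the argument in \cite{DJ}. Write $X_1^n$ as a function of $T(s)$ and a variable $\Omega$ independent of $T(s)$, and fix $\Omega$. Two values of $T(s)$ at Hamming distance $l$ come from inputs that differ in at least $l$ coordinates. They give the same $T(G)$ with probability at most $q^{-l}$. The expected number of values that collide with a given one is thus at most $(1+\frac{q-1}q)^n\le2^n$. By Jensen's inequality, $H(T(s)|T(G),G,\Omega)\le n$. Since $b(s)=H(T(s)|G,\Omega)$, this proves (\ref{ais}).

\emph{Step 2: $S$ is nearly uniform on small random sets.} For a $t$-random set $J$, let $\Delta(t)=tnm\log q-H(S_J|J)$. Differentiation gives
\[
\Delta'(t)=\sum_i\big[m\log q-H(S_i|S_{J\setminus\{i\}},J\setminus\{i\})\big],
\]
which is nonnegative and nondecreasing in $t$. Because $R_2=C_2$, Fano's inequality gives $\Delta(\beta)=nC_2-I(S;\tilde S)=o(n)$. Fix $0<t<\beta$. Then $\Delta(t)=o(n)$ and $\Delta'(t)\le\Delta(\beta)/(\beta-t)=o(n)$.

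\emph{Step 3: Comparison of $h(S)$ and $h(G)$.} Let $S^{(0)}=S$, and let $S^{(0)},\dots,S^{(m)}$ be conditionally i.i.d.\ given $(J,S_J)$. Since $\Delta(t)=o(n)$, we can couple $G$ with these sequences so that $G$ is uniform, independent of $J$, and differs from $S$ in $o(n)$ expected coordinates of $J$.

Call $i\in J$ bad if $G_i\ne S_i$. Call $i\notin J$ bad if the vectors $(1,S_i^{(0)}),\dots,(1,S_i^{(m)})$ are linearly dependent. For independent uniform $S_i^{(j)}$, dependence has probability at most $\sum_{j\ge1}q^{-j}=1/(q-1)$. Since $\Delta'(t)=o(n)$, Pinsker's inequality shows that the number $\nu$ of bad coordinates satisfies
\[
\E\nu\le\frac{(1-t)n}{q-1}+o(n).
\]

Fix realizations $J,s^{(0)},\dots,s^{(m)},g$. The words $T(s^{(j)})$ agree on $J$, and together they determine $T(g)$ outside the bad coordinates. Conditioning on their common part gives
\[
h(g)\le\sum_{j=0}^mh(s^{(j)})-m\,h_J(s^{(0)})+\nu\log q.
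\]
By the coupling and the chain rule,
\[
\E h_J(S)\ge\E h_J(G)-o(n)\ge t\,\E h(G)-o(n).
\]
Put $c=(1+mt)/(m+1)$. Take expectations, and use $\log q\le q-1$ and $(1-t)/(m+1)\le1-c$. We obtain
\begin{equation}\label{hsg}
\E h(S)\ge c\,\E h(G)-(1-c)n-o(n).
\end{equation}

Combining (\ref{rel})--(\ref{hsg}) yields
\[
nR_1\le(1-c)\E b(S)+n+o(n).
\]
Now use $b\le n\log q$, let $n\to\infty$, and let $t\uparrow\beta$.\hfill\IEEEQED

\subsection{Public Codes with Redundancy: Achievability}
Let $\alpha(q)=\limsup_{g\to\infty}N_q(g)/g$ be Ihara's constant, where $N_q(g)$ is the largest number of rational points on a curve of genus $g$ over $\F_q$. It equals $\sqrt q-1$ when $q$ is a square \cite[Chapter 7]{Sti}. Serre \cite{Serre} proved that $\alpha(q)\ge c_0\log q$ for all $q$, with an absolute constant $c_0>0$.

\textbf{Theorem 3:} (Achievability) For the reflector channel,
\begin{equation}\label{ach}
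F\ge\Phi-\frac{3m+1}{m+1}\cdot\frac{\log q}{\alpha(q)}-\frac1q.
\end{equation}

\textbf{Remark 2:} By Theorems 2 and 3, $|F-\Phi|$ is bounded by an absolute constant for all $q,m,\beta$. For square $q$, the two bounds differ by $1+O(q^{-1/2}\log q)$ bits.

\textbf{Proof (Theorem 3):} We may assume that the right side of (\ref{ach}) is positive, so that $\beta+3/\alpha(q)<1$. Take curves of genus $g\to\infty$ with distinct rational points $Q,P_1,\dots,P_n$ and $g/n\to1/\alpha(q)$. For $l\ge1$, let $\cL_l\subseteq\F_q^n$ consist of the evaluations at $P_1,\dots,P_n$ of the functions whose only pole is at $Q$ and has order at most $l+2g-1$. Write $*$ for the coordinatewise product. Then:
\begin{itemize}
\item[(a)] $\dim\cL_l\le l+g$;
\item[(b)] $\cL_l$ projects onto $\F_q^J$ whenever $|J|\le l$;
\item[(c)] $\cL_l*\cL_{l'}\subseteq\cL_{l+l'+2g-1}$.
\end{itemize}
The first two follow from the Riemann--Roch theorem \cite{Sti}, by which a divisor of degree $e\ge2g-1$ has a function space of dimension $e+1-g$. The third holds because pole orders add.

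Let $t=\lceil\beta n\rceil$ and $r=t+u+2g-1$, where $u$ is the least integer for which
\begin{equation}\label{choice}
r+mu\ge n\log_q(q+1)+\sqrt n.
\end{equation}
By our assumption, $0<u\le r<n$ for large $n$.

\subsubsection{Codebook generation}
Fix $R_2<C_2$. Regard a public codeword as $m$ words $s^1,\dots,s^m\in\F_q^n$. Draw $\lceil2^{nR_2}\rceil$ public codewords independently and uniformly from $(\cL_t)^m$. The confidential messages are the cosets of $\cL_r$ in $\F_q^n$.

\subsubsection{Encoding}
Transmitter~1 draws $A^n$ uniformly from the coset $W_1$. It draws the $m$ component words $B^1,\dots,B^m$ of its second input independently and uniformly from $\cL_u$.

\subsubsection{Decoding and probability of error}
Receiver~1 sees the public codeword and $A^n+\sum_js^j*B^j$. By (c), the latter lies in the coset $W_1$, whichever public codeword was sent.

Receiver~2 sees the public codeword on a $\beta$-random set $J$. By (b), another codeword agrees with it there with probability at most $q^{-m\min(|J|,t)}$. Since $|J|/n\to\beta$ in probability and $R_2<\beta m\log q$, the average error probability vanishes. Fix a codebook for which this holds. Receiver~1 then decodes $W_2$ as well.

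\subsubsection{Equivocation computation}
Let $G^1,\dots,G^m$ be the component words of $G$. If
\begin{equation}\label{span}
\cL_r+G^1*\cL_u+\dots+G^m*\cL_u=\F_q^n,
\end{equation}
then $T(G)$ is uniform for every value of $W_1$. If (\ref{span}) fails, some nonzero $v\in\cL_r^\perp$ satisfies $v*G^j\in\cL_u^\perp$ for all $j$.

By (b), the support $J$ of a nonzero $v\in\cL_r^\perp$ has more than $r$ elements, and at most $q^{|J|-r}$ such words have support $J$. The words $v*G^j$ are independent and uniform on $\F_q^J$. By (b) again, each lies in $\cL_u^\perp$ with probability at most $q^{-u}$. Hence (\ref{span}) fails with probability at most
\[
\sum_Jq^{|J|-r-mu}=(q+1)^nq^{-r-mu}\le q^{-\sqrt n}.
\]
Therefore $I(W_1;Y_2^n)\le q^{-\sqrt n}\,n\log q\to0$.

By (a), the confidential rate is at least $(1-\frac{r+g}n)\log q$. By (\ref{choice}),
\[
\frac{r+g}n\to\beta+\frac3{\alpha(q)}+\frac{\log_q(q+1)-\beta-2/\alpha(q)}{m+1}.
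\]
Since $\log(1+1/q)/(m+1)\le1/q$, the limiting rate is at least the right side of (\ref{ach}). It does not depend on $R_2$, so we may let $R_2\uparrow C_2$.\hfill\IEEEQED

\subsection{Unstructured Public Codebooks}
\textbf{Theorem 4:} For the reflector channel, the following hold.

i) For every $k$, each point of $\mathcal R^{(k)}$ with $R_2=C_2$ has $R_1=0$.

ii) Fix $R_2>\log q$, and draw $M_2=\lceil2^{nR_2}\rceil$ public codewords independently and uniformly from $(\F_q^m)^n$. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, \emph{every} code that uses this codebook and has no common message satisfies
\[
I(W_1;Y_1^n)\le I(W_1;Y_2^n)+\varepsilon_n.
\]

\textbf{Remark 3:} If $\beta m>1$ and $\log q<R_2<C_2$, almost every codebook of rate $R_2$ is reliable for the public message. By ii), almost every one also forces $R_1=0$, even if transmitter~1 designs its encoder after seeing the codebook. The codebooks of Theorem~3 have the same public rate and allow the confidential rate (\ref{ach}).

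\textbf{Proof (Theorem 4):} i) Consider a $k$-letter distribution in (\ref{inner}), and let $\Delta=km\log q-H(S|U)$. All $k$ public symbols are unerased with probability $\beta^k$, so
\[
kR_2\le I(S;\tilde S|U)\le kC_2-\beta^k\Delta.
\]
Put $\varphi_u(s)=I(V;T(s)|U=u)\in[0,k\log q]$. The first line of (\ref{inner}) reads $kR_1\le\E\varphi_U(S)-\E\varphi_U(G)$. Pinsker's inequality now gives
\[
R_1\le\sqrt\Delta\,\log q\le\sqrt{k\beta^{-k}(C_2-R_2)}\,\log q.
\]
This inequality passes to the closure.

ii) For a law $\mu$ of $X_1^n$, let $b_\mu(s)$ be the entropy of $T(s)$ under $\mu$. We show that, with probability tending to one,
\begin{equation}\label{unif}
\sup_\mu\Big|\frac1{M_2}\sum_wb_\mu(s(w))-\E b_\mu(G)\Big|\le\frac{\varepsilon_n}2,
\end{equation}
where $s(w)$ are the public codewords.

We first reduce to finitely many laws by sampling, as in channel resolvability \cite{HV}. Let $\hat\mu$ be the empirical law of $N=n^4q^n$ independent samples from $\mu$. Fix $s$. Since $T(s)$ has at most $q^n$ values, the total variation distance between its laws under $\mu$ and $\hat\mu$ has mean at most $\frac12\sqrt{q^n/N}=1/(2n^2)$. One sample changes this distance by at most $1/N$. By McDiarmid's inequality, the distance exceeds $n^{-2}$ with probability at most $\exp(-q^n/2)$.

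There are only $q^{mn}$ sequences $s$. So for large $n$, every $\mu$ has an empirical law $\hat\mu$ for which all these distances are at most $n^{-2}$. By continuity of entropy,
\[
\max_s|b_\mu(s)-b_{\hat\mu}(s)|\le\delta_n:=n^{-1}\log q+H_{\rm b}(n^{-2}),
\]
where $H_{\rm b}$ is the binary entropy function.

There are at most $q^{(m+1)nN}$ empirical laws. For each of them, Hoeffding's inequality shows that the difference in (\ref{unif}) exceeds $1/n$ with probability at most $2\exp(-2M_2/(n^4\log^2q))$. Since $M_2/q^n$ grows exponentially, the union bound tends to zero. This proves (\ref{unif}) with $\varepsilon_n=4\delta_n+2/n$.

Finally, $I(W_1;Y_1^n)=I(W_1;T(S)|S)$ and $I(W_1;Y_2^n)=I(W_1;T(G)|G)$. Apply (\ref{unif}) to the law of $X_1^n$ and to its conditional laws given $W_1$.\hfill\IEEEQED

\section{EXAMPLES}
\subsection{A Channel without a Common Output}
We show that the hypothesis of Theorem~1 cannot be dropped, even for less noisy channels. Let $\cX_1=\mathbb Z_5\cup\{\infty\}$ and $\cX_2=\{0,1\}$, and let $N$ be the indicator of $X_1\ne\infty$. At each channel use a fair coin, seen by both receivers, selects one of two modes.

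\emph{Mode a.} Receiver~1 sees $X_2$ and a bit. The bit is 1 if $N=1$, and is 1 with probability $2/5$ if $N=0$. Receiver~2 sees $X_2$ and a symbol $D$. This symbol equals $X_1$ if $N=1$, and is uniform on $\mathbb Z_5$ if $N=0$.

\emph{Mode b.} Receiver~1 sees $(X_2,N)$. Receiver~2 sees $X_1+X_2\bmod5$ if $N=1$, and $(\infty,X_2)$ if $N=0$.

Here $C_2=1$, and only receiver~1 has a common output. Under (\ref{t1c}), the support of $X_1$ given $U=u$ contains no two consecutive residues. It therefore lies in some set $\{\infty,j,j+2\}$. On this set receiver~2 can simulate $Y_1$: it knows $X_2$, it knows $N$ in mode~b, and it tests whether $D\in\{j,j+2\}$ in mode~a. So (\ref{t1b}) gives $R_1=0$.

Now use two letters and Shannon's pentagon code \cite{Shannon}. Let $U$ be constant and $V$ a fair bit. Send $(\infty,\infty)$ if $V=0$, and send $(j,2j)$ with $j$ uniform on $\mathbb Z_5$ if $V=1$.

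Receiver~2 always recovers both public bits. This needs checking only when $V=1$ and some letter is in mode~b. If the other letter is in mode~a, it reveals $j$. If both are in mode~b, then $j$ is determined because the five sets $(j,2j)+\{0,1\}^2$ are disjoint. Thus (\ref{t1c}) holds for the two-letter channel.

If either letter is in mode~b, both receivers learn $V$. Otherwise each sees $V$ through a Z-channel. The probability that $V=0$ looks like $V=1$ is $(2/5)^2=4/25$ at receiver~1 and $\Pr(D_2=2D_1\,|\,V=0)=5/25$ at receiver~2. Hence $I(V;Y_1^2)>I(V;Y_2^2)$, and the achievability part of Theorem~1 gives $F>0$.

Finally, add a third mode of arbitrarily small positive probability in which both receivers see only $X_2$. Theorem~1 then applies, and the simulation argument gives $F=0$.

\subsection{Comparison with the Earlier Bounds}
The outer bound for less noisy channels \cite[Theorem 3]{ZAAA} consists of the pairs satisfying
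\begin{align*}
R_1&\le I(V_1;Y_1|V_2)-I(V_1;Y_2|V_2),\\
R_2&\le I(V_2;Y_2),\\
R_1+R_2&\le I(V_1,V_2;Y_1)-I(V_1;Y_2|V_2)
\end{align*}
for some $p(v_1,v_2)p(x_1|v_1)p(x_2|v_2)$. In the reflector channel, take independent uniform $S,B\in\F_q^m$ and $T\in\F_q$. Put $V_2=S$, $V_1=(S,T)$ and $X_1=(T-S\cdot B,B)$. Given $S$, receiver~2 learns about $T$ only when $G=S$. So the outer bound admits $R_1=(1-q^{-m})\log q$ at $R_2=C_2$.

For instance, let $q=256$, $m=9$ and $\beta=1/8$, so that $C_2=9$ bits. At this public rate the outer bound admits almost 8 confidential bits, and every $\mathcal R^{(k)}$ gives 0. Theorems 2 and 3 give
\[
4.8\le F\le7.3.
\]
Thus neither the less noisy outer bound nor the inner bound (\ref{inner}) is tight. By Theorem~4, almost every public codebook with a rate strictly between 8 and 9 bits permits no positive confidential rate.

\section{Conclusions}
We have studied the confidential rate that the CMAC-CM supports at no cost to the public message. When the public code has no redundancy and both receivers have a common output, the inner bound of \cite{ZAAA} gives this rate exactly. For the reflector channel we found the rate to within a constant, and showed that reliable public codebooks of the same rate can differ by an unbounded amount in the secrecy they allow. The exact value of $F$ for that channel, and a formula for general channels, remain open.

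\end{document}
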